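\documentclass{article}
\usepackage{a4wide,times,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}{Example}

\newcommand{\graph}{\mathcal{G}}
\newcommand{\nodes}{\mathsf{Nodes}}
\newcommand{\dist}{\mathsf{Dist}}
\newcommand{\eform}{\mathsf{EFormulae}}
\newcommand{\xa}{\mathtt{A}}
\newcommand{\xb}{\mathtt{B}}
\newcommand{\ineq}{\mathrel{\#}}
\newcommand{\der}{\Vdash_\Pi}
\newcommand{\topder}{\Vdash^{\circ}_\Pi}
\newcommand{\ent}{\vDash_\Pi}
\newcommand{\restate}[2]{\medskip\noindent\textbf{Proposition~\ref{#1}.} \emph{#2}}

\begin{document}

\title{A Short Proof of Soundness and Completeness\\
for Restricted Reasoning in Finite Epistemic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Hunter, Polberg and Thimm that
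their restricted epistemic consequence relation is sound and complete. The
original proof derives a normal form for every formula inside the calculus. We
instead read a belief distribution off a propositional truth assignment, with the
help of one six-line derivation. The proof covers every finite nonempty graph,
every restricted value set and every set of restricted premises, finite or not,
and it shows that nine of the twenty rules suffice. As in the original proof, the
first enumeration rule may be applied inside a formula. We show that the theorem
would be false if the rules applied to whole formulae only.
\end{abstract}

\noindent\textbf{\textit{Keywords---}} epistemic argumentation, probability logic,
completeness

\section{Introduction}

What we know about the beliefs of another agent is usually partial. We may know,
for instance, that one argument is believed more than another without knowing
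either degree of belief. The epistemic graphs of Hunter, Polberg and Thimm
\cite{HPT} record such knowledge as Boolean combinations of linear constraints on
probabilities. For degrees of belief taken from a fixed finite set $\Pi$, these
authors also give twenty rules for deriving one constraint from others. Their main
theorem \cite[Section~4.2]{HPT} states that the resulting consequence relation
$\der$ coincides with semantic entailment $\ent$.

Our aim is to prove this theorem more simply. We take two assumptions from
\cite{HPT}.

\begin{description}
\item[Finite graph] The set of arguments is finite and nonempty. This is a
standing assumption of \cite[Section~4]{HPT}.
\item[Enumeration inside formulae] Rule E1, which exchanges a constraint with the
list of its solutions in $\Pi$, may be applied to a part of a formula. The proofs
in \cite{HPT} use it in this way, although the printed rule does not say so.
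\end{description}

\subsection*{State of the Art}

The only proof of the theorem that we know is the original one. It shows that each
formula is interderivable with its distribution disjunctive normal form, which
lists all the distributions satisfying it. This takes a classification of the
constraints that have no solutions, nineteen derived rules, an induction that
splits the probability of a disjunction within the calculus, five cases for a
single equality, and a passage through three propositional normal forms.

For other probability logics, a standard route to completeness is to build a
measure from a maximal consistent set or from a propositional evaluation
\cite{FA,HGE,OR,vdH}. We borrow this idea, and discuss its sources in
Section~\ref{sec:related}.

\subsection*{Our Proposal}

If a formula is not derivable, then some truth assignment falsifies it and
satisfies everything that is derivable. We need to know that this assignment gives
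each term exactly one probability, and gives equivalent terms the same one. Both
facts come from deriving the trivial constraint $p(\alpha)-p(\alpha)\geq 0$ and
weakening its first term. All remaining steps are ordinary arithmetic, carried out
outside the calculus.

Under the two assumptions above, we obtain \textit{1)} a proof of the theorem for
all restricted value sets and all sets of restricted premises, which uses no result
of \cite{HPT}; and \textit{2)} a complete subsystem with nine rules. In addition,
\textit{3)} we show that the second assumption cannot be dropped when $1\in\Pi$.

\subsection*{Outline of the Paper}

Sections~\ref{sec:prelim} and~\ref{sec:language} fix the notation and the
language; Section~\ref{sec:reasoning} gives the rules and states the results;
Section~\ref{sec:related} considers earlier work; and Section~\ref{sec:discussion}
concludes. The proofs are in Section~\ref{sec:proofs}.

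\section{Preliminaries}
\label{sec:prelim}

Throughout, $\graph$ is a directed graph with a finite nonempty set
$\nodes(\graph)$ of arguments. Its arcs play no role here. A \textbf{term} is a
propositional formula whose variables are arguments, with $\top$ and $\bot$
allowed. A \textbf{world} is a set $\Gamma\subseteq\nodes(\graph)$, and
$\Gamma\models\alpha$ means that the term $\alpha$ is true when exactly the
arguments in $\Gamma$ are true. An empty disjunction stands for $\bot$.

We write $\vdash$ for classical propositional consequence. The only result we
import is its usual characterization, including compactness \cite{End}:
$T\vdash\psi$ iff every truth assignment satisfying $T$ satisfies $\psi$, and in
that case $T_0\vdash\psi$ for some finite $T_0\subseteq T$.

\section{Epistemic Language}
\label{sec:language}

The notions in this section are those of \cite[Section~3]{HPT}.

\subsection{Syntax and Semantics}

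\begin{definition}
An \textbf{operational formula} is an expression
$f = p(\alpha_1) *_1 \cdots *_{k-1} p(\alpha_k)$, where $k\geq 1$, the $\alpha_i$
are terms and $*_i\in\{+,-\}$. For numbers $v_1,\ldots,v_k$ we put
$f(v_1,\ldots,v_k)=v_1 *_1\cdots *_{k-1} v_k$. An \textbf{epistemic atom} is an
expression $f\ineq x$ with $x\in[0,1]$ and
$\#\in\{=,\neq,\geq,\leq,>,<\}$. \textbf{Epistemic formulae} are the propositional
formulae that have epistemic atoms as their variables.
\end{definition}

\begin{definition}
A \textbf{belief distribution} $P$ assigns to the worlds nonnegative numbers with
sum $1$. For a term $\alpha$, let $P(\alpha)=\sum_{\Gamma\models\alpha}P(\Gamma)$.
We write $P\models f\ineq x$ iff $f(P(\alpha_1),\ldots,P(\alpha_k))\ineq x$, and
extend $\models$ to epistemic formulae by the classical truth tables.
\end{definition}

\subsection{Restricted Language}

\begin{definition}
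A \textbf{restricted value set} is a finite set $\Pi\subseteq[0,1]\cap\mathbb{Q}$
that contains every sum and every difference of two of its elements that lies in
$[0,1]$. An epistemic formula is \textbf{restricted} if all its numerical constants
are in $\Pi$. A distribution $P$ is \textbf{restricted} if $P(\Gamma)\in\Pi$ for all
worlds $\Gamma$ and $P(\xa)\in\Pi$ for all arguments $\xa$. These formulae and
distributions form the sets $\eform(\graph,\Pi)$ and $\dist(\graph,\Pi)$.
\end{definition}

\section{Reasoning with the Epistemic Language}
\label{sec:reasoning}

We now recall the two relations of \cite[Section~4]{HPT} and state our results.
Let $\Pi$ be a restricted value set and $\Phi\subseteq\eform(\graph,\Pi)$ a
possibly infinite set of premises.

\subsection{Epistemic Entailment}

\begin{definition}
The \textbf{restricted epistemic entailment} $\Phi\ent\psi$ holds iff every
$P\in\dist(\graph,\Pi)$ that satisfies all members of $\Phi$ satisfies $\psi$.
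\end{definition}

\subsection{Consequence Relation}

The rules are easier to state if we name the disjunction that occurs in them.

\begin{definition}
The \textbf{enumeration} of an atom $f\ineq x$ with terms
$\alpha_1,\ldots,\alpha_k$ is the restricted formula
\[
[f\ineq x] \;=\;
\bigvee_{\substack{(v_1,\ldots,v_k)\in\Pi^k\\ f(v_1,\ldots,v_k)\,\ineq\, x}}
\bigl(p(\alpha_1)=v_1\land\cdots\land p(\alpha_k)=v_k\bigr).
\]
\end{definition}

\begin{example}
For $\Pi=\{0,0.5,1\}$, the enumeration $[p(\xa)>1]$ is $\bot$, and
$[p(\xa)-p(\xb)=0.5]$ is
$(p(\xa)=0.5\land p(\xb)=0)\lor(p(\xa)=1\land p(\xb)=0.5)$.
\end{example}

Suppose that $g$ results from $f$ by changing one occurrence of $p(\alpha)$ to
$p(\beta)$, where $\{\alpha\}\vdash\beta$. We write $f\succeq^- g$ if this
occurrence follows a minus sign, and $f\succeq^+ g$ otherwise.

\begin{definition}
\label{def:rules}
The \textbf{restricted epistemic consequence relation} $\der$ is the least relation
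closed under the following rules.
\begin{description}
\item[Basic rules] (B1--B4) $\Phi\der a$ iff $\Phi\der\top$, where $a$ is,
respectively,
\[
p(\alpha)\geq 0,\qquad p(\alpha)\leq 1,\qquad p(\top)=1,\qquad p(\bot)=0.
\]

\item[Probabilistic rule] (PR1)
$\Phi\der p(\alpha\lor\beta)-p(\alpha)-p(\beta)+p(\alpha\land\beta)=0$.

\item[Subject rules] Each line gives two rules, one for each choice of $\#$.
\[
\begin{array}{lll}
\text{(S1, S2)} & \Phi\der f\ineq x \text{ and } f\succeq^+ g \text{ imply }
  \Phi\der g\ineq x, & \text{for } >,\ \geq;\\
\text{(S3, S4)} & \Phi\der f\ineq x \text{ and } f\succeq^- g \text{ imply }
  \Phi\der g\ineq x, & \text{for } <,\ \leq;\\
\text{(S5, S6)} & \Phi\der g\ineq x \text{ and } f\succeq^+ g \text{ imply }
  \Phi\der f\ineq x, & \text{for } <,\ \leq;\\
\text{(S7, S8)} & \Phi\der g\ineq x \text{ and } f\succeq^- g \text{ imply }
  \Phi\der f\ineq x, & \text{for } >,\ \geq.
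\end{array}
\]

\item[Enumeration rules] (E1) $\Phi\der a$ iff $\Phi\der[a]$, for every atom $a$.
This exchange may also be made inside a formula.

(E2--E5) $\Phi\der f\ineq x$ iff $\Phi\der\neg[f\mathrel{\#'}x]$, where $(\#,\#')$
is, respectively, $(>,\leq)$, $(\geq,<)$, $(<,\geq)$, $(\leq,>)$.

\item[Propositional rules] (P1) If $\Phi\der\phi_i$ for $i=1,\ldots,n$, where
$n\geq1$, and $\{\phi_1,\ldots,\phi_n\}\vdash\psi$, then $\Phi\der\psi$.

(P2) If $\Phi\vdash\psi$, then $\Phi\der\psi$.
\end{description}
\end{definition}

As in \cite{HPT}, the constant $x$ in a rule ranges over $[0,1]$. Since P2 gives
$\Phi\der\top$, the four basic atoms are always derivable. P2 also gives
$a\leftrightarrow a$, and applying E1 to its right-hand side yields
\begin{equation}
\label{eq:enum}
\Phi\der a\leftrightarrow[a]\qquad\text{for every restricted atom } a.
\end{equation}

The main theorem of \cite{HPT} is the equivalence in the next proposition.

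\newcommand{\mainstatement}{Let $\graph$ be finite and nonempty, and let $\Pi$ be a
restricted value set. For all $\Phi\subseteq\eform(\graph,\Pi)$ and
$\psi\in\eform(\graph,\Pi)$, we have $\Phi\der\psi$ iff $\Phi\ent\psi$. This remains
true if Definition~\ref{def:rules} is reduced to the rules B1, B3, B4, PR1, S2, E1,
E3, P1 and P2.}

\begin{proposition}
\label{prop:main}
\mainstatement
\end{proposition}

In particular, restricted formulae satisfied by the same restricted distributions
are interderivable. The normal form result on which the original proof rests thus
becomes a consequence of the theorem.

\subsection{Scope of the Enumeration Rule}

The Proof Appendix of \cite{HPT} applies E1 under a negation when it passes between
$f>x$ and $\neg(f\leq x)$. In the normal form proof, it applies E1 to the atoms of
a compound formula. Definition~\ref{def:rules} makes this usage explicit. To see
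that it matters, let $\topder$ be the relation obtained when every rule applies to
whole formulae only.

\newcommand{\scopestatement}{Let $\Pi$ be a restricted value set with $1\in\Pi$, let
$\xa$ be an argument, and let $\psi$ be $p(\xa)=0\lor p(\xa)>0$. Then
$\emptyset\ent\psi$ holds, but $\emptyset\topder\psi$ does not.}

\begin{proposition}
\label{prop:scope}
\scopestatement
\end{proposition}

Our completeness proof goes beyond $\topder$ only in its last step, where it uses
\eqref{eq:enum}. The formulae in \eqref{eq:enum} hold in every restricted
distribution, so any reading of the rules that makes the theorem true must derive
them. We therefore assume no more than is necessary. Moreover, a restricted atom
$p(\alpha)=v$ is its own enumeration. When $\Phi$ and $\psi$ contain only such
atoms, the same proof gives the theorem for $\topder$ as well.

\section{Related Work}
\label{sec:related}

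The language, the rules and the theorem are due to Hunter, Polberg and Thimm
\cite{HPT}. That a term cannot take two different values is also among their
derived rules, with a different derivation. Boolean combinations of linear
inequalities between probabilities were axiomatized earlier by Fagin, Halpern and
Megiddo \cite{FHM}, for real values and with separate axioms for inequalities.

Logics whose probabilities lie in a fixed finite set were studied by
Fattorosi-Barnaba and Amati \cite{FA}, van der Hoek \cite{vdH}, and Ognjanovi\'c
and Ra\v{s}kovi\'c \cite{OR}. Reading a measure off a maximal consistent set is the
standard method in that line of work. The outline of our proof is closest to that
of H\'ajek, Godo and Esteva \cite[Theorem~3.4 and Corollary~3.6]{HGE}. They show that
the evaluations satisfying their axioms are exactly the finitely additive
probabilities, and then appeal to the completeness of an underlying many-valued
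propositional logic.

These results concern other calculi, and we use none of them. We claim no novelty
for the method. What we add is the derivation in Step~1 below, which makes the
method apply directly to the rules of \cite{HPT}, together with the reduction to
nine rules and Proposition~\ref{prop:scope}.

\section{Discussion}
\label{sec:discussion}

We have proved that restricted consequence and entailment coincide on finite
graphs, with E1 applicable inside formulae. The proof differs from the original
one in three respects.

\begin{description}
\item[Work inside the calculus] One six-line derivation takes the place of the
derived rules and normal form transformations. Empty enumerations need no separate
treatment.
\item[Generality] The argument in \cite{HPT} takes $\Phi$ to be finite, and its
normal form result assumes that $\Pi$ is reasonable, i.e.\ that $1\in\Pi$. Our proof
needs neither condition.
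\item[Redundancy] Rules B2, E2, E4, E5 and seven of the eight subject rules can be
removed without losing any restricted consequence.
\end{description}

Our proof is indirect, in that it builds a countermodel for an underivable formula
and does not exhibit a derivation of an entailed one. Like the original, it
concerns the restricted language only.

\section{Proof Appendix}
\label{sec:proofs}

\restate{prop:main}{\mainstatement}

\begin{proof}
\textbf{Soundness.} Let $P\in\dist(\graph,\Pi)$ satisfy $\Phi$. We check that all
twenty rules preserve truth under $P$.

Every $P(\alpha)$ lies in $\Pi$. Indeed, $\Pi$ is nonempty and so contains $0$, and
$P(\alpha)$ is a sum of elements of $\Pi$ whose partial sums are at most $1$. For an
atom $a$ with terms $\alpha_1,\ldots,\alpha_k$, the tuple
$(P(\alpha_1),\ldots,P(\alpha_k))$ is therefore in $\Pi^k$, and it is the only tuple
whose conjunction $P$ satisfies. Hence $P\models a$ iff $P\models[a]$. This
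justifies E1--E5, at any position in a formula.

The atoms in B1--B4 and PR1 hold in every distribution. If $\{\alpha\}\vdash\beta$,
then $P(\alpha)\leq P(\beta)$. So the value of $g$ is at least that of $f$ when
$f\succeq^+g$, and at most that of $f$ when $f\succeq^-g$, which justifies S1--S8.
Finally, P1 and P2 preserve truth because $P$ evaluates the connectives classically.

\medskip\noindent
\textbf{Completeness.} From here on, derivations use only the nine listed rules.
Suppose that $\psi$ is not derivable from $\Phi$, and let $T$ be the set of
restricted formulae that are. By P2, $T$ contains $\Phi$ and $\top$. By P1 and
compactness, $T\nvdash\psi$. Hence some truth assignment $t$ to the restricted atoms
satisfies $T$ and falsifies $\psi$. It suffices to find $P\in\dist(\graph,\Pi)$ that
agrees with $t$ on these atoms.

\medskip\noindent
\emph{Step 1: each term has exactly one value.}
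Call $v\in\Pi$ a \emph{value} of $\alpha$ if $t\models p(\alpha)=v$. Whenever
$\{\alpha\}\vdash\beta$, we can derive the following formulae, each from the
previous one:
\[
\begin{array}{lll}
1. & p(\alpha)\geq 0 & \text{by B1},\\[2pt]
2. & \bigvee_{v\in\Pi}\,p(\alpha)=v & \text{by E1},\\[2pt]
3. & [\,p(\alpha)-p(\alpha)\geq 0\,] & \text{by P1},\\[2pt]
4. & p(\alpha)-p(\alpha)\geq 0 & \text{by E1},\\[2pt]
5. & p(\beta)-p(\alpha)\geq 0 & \text{by S2},\\[2pt]
6. & \neg[\,p(\beta)-p(\alpha)<0\,] & \text{by E3}.
\end{array}
\]
Line~3 follows from line~2 because it has the disjunct
$p(\alpha)=v\land p(\alpha)=v$ for every $v\in\Pi$. Lines~2 and~6 belong to $T$, so
$t$ satisfies them. Line~2 says that $\alpha$ has a value. Line~6 says that no value
of $\beta$ is smaller than a value of $\alpha$.

Taking $\beta=\alpha$, we see that each term $\alpha$ has exactly one value
$\mu(\alpha)\in\Pi$. Using line~6 in both directions, we see that equivalent terms
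have the same value. Since values are unique, the definition of enumeration gives,
for every atom,
\begin{equation}
\label{eq:key}
t\models[f\ineq x]\quad\text{iff}\quad
f(\mu(\alpha_1),\ldots,\mu(\alpha_k))\ineq x.
\end{equation}

\medskip\noindent
\emph{Step 2: the values come from a distribution.}
By E1, the enumerations of the atoms in B3, B4 and PR1 belong to $T$. So
\eqref{eq:key} gives\footnote{If $1\notin\Pi$, the first equation is already a
contradiction (for $\Pi=\emptyset$, so is line~2). In that case every restricted
formula is derivable, as the proposition requires.}
\[
\mu(\top)=1,\qquad \mu(\bot)=0,\qquad
\mu(\alpha\lor\beta)=\mu(\alpha)+\mu(\beta)-\mu(\alpha\land\beta).
\]
In particular, $\mu(\alpha\lor\beta)=\mu(\alpha)+\mu(\beta)$ when $\alpha\land\beta$
is equivalent to $\bot$. For each world $\Gamma$, let $c_\Gamma$ be a conjunction of
literals that is true in $\Gamma$ only, and put $P(\Gamma)=\mu(c_\Gamma)$. A term
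$\alpha$ is equivalent to the disjunction of the pairwise incompatible terms
$c_\Gamma$ with $\Gamma\models\alpha$. Hence
\[
\mu(\alpha)=\sum_{\Gamma\models\alpha}P(\Gamma).
\]
The case $\alpha=\top$ shows that $P$ is a distribution, and the general case reads
$P(\alpha)=\mu(\alpha)$. As $\mu$ takes its values in $\Pi$, we have
$P\in\dist(\graph,\Pi)$.

\medskip\noindent
\emph{Step 3: the distribution agrees with the assignment.}
Let $a$ be a restricted atom. By \eqref{eq:enum}, $t\models a$ iff $t\models[a]$. By
\eqref{eq:key} and Step~2, $t\models[a]$ iff $P\models a$. Thus $P$ satisfies $\Phi$
and falsifies $\psi$, so $\Phi\ent\psi$ fails.
\end{proof}

\restate{prop:scope}{\scopestatement}

\begin{proof}
Every distribution satisfies $\psi$. Let $b$ be the atom $p(\xa)>0$, and let $Q$ and
$Q_0$ be the distributions concentrated on the worlds $\{\xa\}$ and $\emptyset$,
respectively. Both are restricted, since $0,1\in\Pi$. Let $t$ give every atom its
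truth value under $Q$, except that $t$ makes $b$ false. Then $t$ falsifies $\psi$.

We show by induction on derivations that $t$ satisfies every $\chi$ with
$\emptyset\topder\chi$. Rules P1 and P2 preserve truth under any assignment. The
conclusion $\chi$ of any other rule is an atom, $\top$, an enumeration or a negated
enumeration. By soundness, it holds in both $Q$ and $Q_0$. It is not $b$, because
$Q_0$ falsifies $b$. Since enumerations contain only equalities, $b$ does not occur
in $\chi$ at all. So $t$ agrees with $Q$ on $\chi$, and $t\models\chi$.
\end{proof}

\end{document}
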